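\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\AF}{\textit{AnyFit}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\LF}{\textit{LastFit}\xspace}
\newcommand{\BF}{\textit{BestFit}\xspace}
\newcommand{\MTF}{\textit{MTF}\xspace}
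\newcommand{\Greedy}{\textit{Greedy}\xspace}
\newcommand{\GF}{\textit{GridFit}\xspace}

\title{Renting Servers for Uniformly Random Multi-Parameter Jobs:\\
Optimal Waste Exponents and the Linear Waste of Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the $d$-dimensional Renting Servers in the Cloud problem (\RSiC) on the continuous version of the random inputs used to compare its algorithms. Jobs arrive as a Poisson process of rate $\lambda$, sizes are uniform in $(0,1)^d$, and durations are uniform in $[1,\mu]$. The parameters $d\ge1$ and $\mu>1$ are fixed and $\lambda\to\infty$. The \emph{waste} of an algorithm is the long-run average number of servers that it rents in excess of the mean load.

We prove that \Greedy, the best algorithm in the experiments of Li, Masoori, Narayanan and Pankratov, has waste $\Theta(\lambda)$, and so is not asymptotically optimal. The same holds for every non-clairvoyant monotone \AF algorithm, including \FF, \LF and Move-to-Front.

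We then determine the least possible waste up to polylogarithmic factors. Online it is $\lambda^{d/(d+1)}$, with or without clairvoyance. It is attained by a randomized non-clairvoyant algorithm that knows $\lambda$ and $\mu$, and that is also $O(d\mu)$-competitive on arbitrary inputs with durations in $[1,\mu]$. Offline it is $\lambda^{(d+1)^2/(d^2+3d+4)}$. It follows that for $d\ge2$ the best average-case ratio of an online algorithm is $1+\widetilde\Theta(\lambda^{-1/(d+1)})$.
\end{abstract}

\section{Introduction}

Classical bin packing has both a worst-case and an average-case theory. The \FF algorithm can use $70\%$ more bins than necessary, but on items drawn uniformly from $(0,1)$ its ratio to the optimum tends to $1$ \cite{BJLMM}. The space wasted by good algorithms on such inputs is governed by matching problems on random points \cite{KLM,Shor,LS}.

In \emph{Renting Servers in the Cloud} (\RSiC), also called MinUsageTime Dynamic Bin Packing \cite{LTC,KL}, the items are jobs that arrive and later depart. A job demands a fraction of each of $d$ resources, and it stays for its whole life on the server to which it is first assigned. The cost is the total time for which servers are in use. An online algorithm is \emph{clairvoyant} if it learns the finishing time of a job on arrival, and \emph{non-clairvoyant} if it learns this only when the job leaves.

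Li, Masoori, Narayanan and Pankratov \cite{LMNP} identified the class of \emph{monotone \AF} algorithms. It contains \FF, \LF, Move-to-Front (\MTF) and their clairvoyant algorithm \Greedy. When durations lie in $[1,\mu]$, all members have competitive ratio $\Theta(d\mu)$, so the order of this ratio cannot tell them apart. They were instead compared by simulation, with uniformly random arrival times, sizes and durations, as in \cite{KL,MAMR}. \Greedy came first in most settings, and \MTF and \LF generally led the non-clairvoyant algorithms.

These experiments raise three questions. Do the leading algorithms approach the optimum as the system grows, as \FF does without departures? How close can any online algorithm get, and does clairvoyance help? And how well does the optimum itself pack? We answer them for the continuous version of the experimental model.

\subsection*{Our contributions}

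Jobs arrive as a Poisson process of rate $\lambda$, with independent sizes uniform in $(0,1)^d$ and independent durations uniform in $[1,\mu]$. We fix $d\ge1$ and $\mu>1$ and let $\lambda$ grow. The mean load in each dimension is $\lambda(1+\mu)/4$, and the \emph{waste} is the long-run average number of servers in use beyond this. The notation $\widetilde\Theta$ hides powers of $\log\lambda$.

\begin{itemize}
\item \Greedy and all non-clairvoyant monotone \AF algorithms have waste $\Theta(\lambda)$, so their ratio to the optimum stays bounded away from $1$ (Theorem~\ref{thm:monotone}). In particular, departures destroy the asymptotic optimality of \FF already for $d=1$. For $\mu>2$ the result covers every monotone \AF algorithm whose only knowledge of the future is, as for \Greedy, the finishing time of each server.

\item The least waste of an online algorithm is $\widetilde\Theta(\lambda^{d/(d+1)})$. The lower bound holds for randomized clairvoyant algorithms (Theorem~\ref{thm:onlineLB}). The upper bound is achieved by a randomized non-clairvoyant algorithm, \GF, which knows $\lambda$ and $\mu$ (Theorem~\ref{thm:gridfit}). \GF also retains the worst-case guarantee $O(d\mu)$ of the monotone class.

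\item The waste of the offline optimum is $\widetilde\Theta(\lambda^{\alpha})$, where
\[
\alpha=\frac{(d+1)^2}{d^2+3d+4}
\]
(Theorems~\ref{thm:offlineUB} and~\ref{thm:offlineLB}). For $d\ge2$ this is smaller than the online exponent. For example, when $d=2$ the exponents are $9/14$ and $2/3$. Hence for $d\ge2$ the best average-case ratio of an online algorithm is $1+\widetilde\Theta(\lambda^{-1/(d+1)})$ (Corollary~\ref{cor:ratio}).
\end{itemize}

These are limit statements. The simulations in \cite{LMNP} use integer data and at most about ten arrivals per unit of time, and our results do not contradict them. They show that, in the continuous model, the lead of \Greedy cannot persist at high load.

\subsection*{Organization}

Section~\ref{sec:previous} reviews earlier work, and Section~\ref{sec:prelim} sets up the model and the common tools. Section~\ref{sec:monotone} treats monotone \AF algorithms, Section~\ref{sec:online} general online algorithms, and Section~\ref{sec:offline} the offline optimum. Section~\ref{sec:conclusion} lists open problems.

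\section{Previous Work}\label{sec:previous}

The worst-case study of \RSiC began with Li, Tang and Cai \cite{LTC}. For $d=1$, Kamali and L\'opez-Ortiz \cite{KL} introduced \MTF and proved a lower bound of $\mu$ for deterministic non-clairvoyant algorithms. Azar and Vainstein \cite{AV} showed that the deterministic clairvoyant ratio is $\Theta(\sqrt{\log\mu})$. For general $d$, Murhekar et al.\ \cite{MAMR} proved a lower bound of $(\mu+1)d$ for \AF algorithms, and \cite{LMNP} proved an upper bound of $3\mu d+1$ for monotone ones. Lee and Tang \cite{LT} improved the bound for \Greedy to $(\mu+2)d+1$ and evaluated many algorithms on production traces. The evidence about typical inputs in these papers is experimental.

Without departures, uniform inputs are well understood. Bentley et al.\ \cite{BJLMM} proved that \FF is asymptotically optimal, and Shor \cite{Shor} estimated the waste of \FF and \BF through planar matchings. Karp, Luby and Marchetti-Spaccamela \cite{KLM} packed random vectors by pairing nearly complementary ones. The first stage of our offline schedule is their idea. Our lower bounds use a dual feasible function, a technique that goes back to Lueker \cite{Lueker}.

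With departures, stochastic analysis has concentrated on a fixed finite set of job types with Markovian durations. Stolyar and Zhong \cite{SZ} obtained an optimality gap of $o(\lambda)$ with a simple randomized rule, and Ghaderi, Zhong and Srikant \cite{GZS} analyzed a variant of \BF. Hong, Xie and Wang \cite{HXW} obtained a gap of $O(\sqrt\lambda)$. These guarantees depend on the set of types, and our lower bounds show that $O(\sqrt\lambda)$ is impossible for uniform vectors when $d\ge2$.

\GF borrows two ideas. Letting servers request jobs, and covering unmet requests by virtual jobs, appears in \cite{HXW}. Serving arrivals from a hierarchy of dyadic cubes appears in Kanoria's work on dynamic spatial matching \cite{Kanoria}. There, for $d\ge2$, a pool of $m$ supply units gives match distance of order $m^{-1/d}$, and balancing $m$ against $\lambda m^{-1/d}$ suggests our online exponent. In \RSiC a job must also fit in the space it is matched to, and the supply of space depends on earlier decisions. We know of no earlier counterpart of the offline exponent or of the lower bound for the monotone class.

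\section{Notation and Preliminaries}\label{sec:prelim}

A job $x$ has an arrival time $a(x)$, a finishing time $f(x)$ and a size vector in $(0,1)^d$, which we also denote by $x$. It is active during $[a(x),f(x))$. Vectors are compared coordinatewise, and $\one=(1,\dots,1)$. The active jobs in a server must have total size at most $\one$. A server is active while it holds a job, and the cost of a schedule is the total active time of all servers. Reusing an empty server costs the same as renting a new one. We write $\ALG(\sigma)$ and $\OPT(\sigma)$ for the cost of an algorithm and the optimal cost on input $\sigma$. Neither may move a job between servers.

Let $\sigma_T$ be the random input described in the introduction, with arrivals in $[0,T]$, and let $\bar\mu=(1+\mu)/2$. The \emph{waste} and the \emph{average-case ratio} of $\ALG$ are
\[
W(\ALG)=\limsup_{T\to\infty}\frac{\Ex\ALG(\sigma_T)}{T}-\frac{\lambda\bar\mu}{2},
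\qquad
\bar\rho(\ALG)=\limsup_{T\to\infty}\frac{\Ex\ALG(\sigma_T)}{\Ex\OPT(\sigma_T)}.
\]
No schedule costs more than the sum of the durations, so $W(\ALG)=O(\lambda)$ always. Online algorithms may be randomized and may depend on $\lambda$, $\mu$ and $d$. Implied constants may depend on $d$ and $\mu$, and $\lambda$ is always sufficiently large.

In the coordinates (arrival time, finishing time, size), the jobs form a Poisson process of intensity at most $\lambda/(\mu-1)$. We count tuples of distinct jobs in expectation by integrating the product of their intensities (the Mecke formula \cite{LP}). Almost surely all arrival and finishing times are distinct.

A job is \emph{big} if its first coordinate exceeds $1/2$. It is \emph{$\kappa$-extreme} if some coordinate lies outside $[\kappa,1-\kappa]$. The \emph{mismatch} of two jobs $x,y$ is $\norm{\one-x-y}_\infty$ if $x+y\le\one$, and is infinite otherwise. Define the weight
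\[
w(x)=\frac1d\sum_{k=1}^d\left(3x_k^2-2x_k^3\right).
\]
The \emph{deficiency} of an active server is $1$ minus the total weight of its jobs, and an empty server has deficiency $0$. Let $\Phi(t)$ be the sum of all deficiencies at time $t$.

\begin{lemma}\label{lem:weight}
Deficiencies are nonnegative, and every algorithm, online or offline, satisfies
\begin{equation}\label{eq:identity}
\Ex\ALG(\sigma_T)-\frac{\lambda\bar\mu T}{2}=\Ex\int_0^\infty\Phi(t)\,dt .
\end{equation}
Moreover, suppose that a server holds $x$, that $0\le g\le1-x_k$, and that each of its other jobs $y$ has $y_k\le1-x_k-g$. Then its deficiency is at least $3x_k(1-x_k)g/d$.
\end{lemma}

\begin{proof}
A uniform size has mean weight $1/2$ and is independent of the duration, which gives \eqref{eq:identity}.

Fix $k$, represent the jobs of the server by disjoint subintervals of $[0,1]$ whose lengths are their $k$-th coordinates, and draw three independent uniform points. An interval of length $z$ gets at least two of the points with probability $3z^2-2z^3$. At most one interval can do so. Hence the deficiency is the average over $k$ of the probability that no job gets two points, and it is nonnegative.

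For the last statement, choose one of the three points to fall in $x$. Require the next point to fall outside $x$. Require the last to fall outside $x$ and outside the job, if any, that got the second point. These are three disjoint events, each of probability at least $x_k(1-x_k)g$, and in each of them no job gets two points.
\end{proof}

Thus a server with little deficiency nearly always holds two complementary jobs.

\begin{lemma}\label{lem:structure}
Let $0<\kappa\le1/2$ and $\delta>0$. Suppose that during an interval $I$ a server holds no $\kappa$-extreme job, and that the integral of its deficiency over $I$ is at most $\kappa^2\delta/d$. Then the following hold within $I$.
\begin{enumerate}
\item[(A)] The total time for which it holds one job, or more than two, is at most $\delta$.
\item[(B)] Two of its jobs that overlap for time $u$ have mismatch at most $\delta/u$.
\item[(C)] While it holds two jobs of mismatch less than $\kappa$, it holds no third job.
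\end{enumerate}
\end{lemma}

\begin{proof}
Every job $x$ present has $3x_k(1-x_k)\ge\kappa$ for all $k$. With one job or more than two, Lemma~\ref{lem:weight} applies with $g=\kappa$ and gives deficiency at least $\kappa^2/d$. This proves (A). With exactly two jobs, of mismatch $g$, it gives at least $\kappa g/d$. So whenever two jobs of mismatch $g$ are both present, the deficiency is at least $\kappa^2g/d$. This proves (B). In (C), a third job would have a coordinate below $\kappa$.
\end{proof}

We also need the minimax matching theorem of Leighton and Shor \cite{LS} for $D=2$ and of Shor and Yukich \cite{SY} for $D\ge3$; see also \cite[Theorem 1.1]{GS}. The following weak form suffices. For each $D\ge2$ there is a constant $C_D$ such that, with probability $1-O(1/N)$, two independent uniform samples of $N$ points in $[0,1]^D$ have a perfect matching in which all $L_\infty$ distances are at most $C_DN^{-1/D}\log N$. It has a standard consequence.

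\begin{proposition}\label{prop:matching}
Fix $D\ge2$. Let $P$ and $P'$ be independent uniform Poisson samples in $[0,1]^D$ with the same mean size, which is at most $n$, where $n\ge2$. There is a matching of points $p\in P$ to points $p'\in P'$ with $p\le p'$ that leaves $O(n^{1-1/D}\log n)$ points unmatched in expectation.
\end{proposition}

\begin{proof}
Discard $O(\sqrt n)$ random points in expectation, so that both samples have the same size $N$. Let $\varepsilon=C_DN^{-1/D}\log N$. Translate $P'$ by $-\varepsilon\one$ modulo $1$, which keeps it uniform, and match within distance $\varepsilon$. Every matched point of $P'$ that did not wrap around dominates its partner. In expectation at most $D\varepsilon N$ points wrap around.
\end{proof}

\section{Monotone \AF Algorithms}\label{sec:monotone}

\begin{definition}[\cite{LMNP}]
A \emph{monotone \AF} algorithm keeps its active servers in an order. It puts each job in the highest server in which the job fits, and rents a new server if there is none. The order may change, subject to one rule: if $S'$ is higher than $S$, then it remains higher for as long as both are active and $S$ receives no job.
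\end{definition}

The \emph{finishing time of a server} is the latest finishing time of the jobs that it currently holds. \Greedy is the monotone algorithm that puts servers with later finishing times higher. We call an algorithm \emph{server-clairvoyant} if, besides past arrivals and departures, it learns only the finishing time of a server after each placement in it. \Greedy is server-clairvoyant.

\begin{theorem}\label{thm:monotone}
For all $d\ge1$ and $\mu>1$ there is $c>0$ such that, for all sufficiently large $\lambda$, we have $W(\ALG)\ge c\lambda$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\ALG$ is a non-clairvoyant monotone \AF algorithm;
\item[(b)] $\ALG$ is \Greedy;
\item[(c)] $\mu>2$ and $\ALG$ is a server-clairvoyant monotone \AF algorithm.
\end{enumerate}
\end{theorem}

The idea is as follows. In a nearly perfect packing, a departing job is replaced by one of almost the same size. Its hole must therefore wait while many other jobs arrive, and meanwhile no smaller job can reach a lower server. So servers with small holes must be above those with medium holes, and these must be above those with large holes. But small and large holes occur in the same servers, and a monotone order cannot follow the changes.

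Suppose that the theorem fails. Then there is a sequence $\lambda\to\infty$ with algorithms, all in the same case, of waste $o(\lambda)$. All limits in this section are along this sequence. In each case \emph{the server of a job is chosen without knowledge of its duration}.

\subsection{Most servers have two tracks}

Fix a constant $H\ge4\mu+4$ so large that every number at least $H/2-2\mu$ is an integer multiple of a number in the middle third of $[1,\mu]$. By \eqref{eq:identity} and averaging, for large $T$ there is an interval $I=[t_0,t_0+H]\subseteq[\mu,T]$ with $\Ex\int_I\Phi=o(\lambda)$. Let $\kappa\to0$ so slowly that this expectation is $o(\kappa^6\lambda)$, and put $I'=[t_0,t_0+H-1]$.

A server is \emph{old} if it is active at $t_0$. An old server is \emph{regular} if:
\begin{enumerate}
\item[(R1)] it satisfies the hypotheses of Lemma~\ref{lem:structure} on $I$ with $\delta=\kappa^4$;
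\item[(R2)] no job enters or leaves it during $[t_0,t_0+\kappa^2]$;
\item[(R3)] no two jobs that it holds together during $I$ finish within $\kappa^2$ of each other.
\end{enumerate}

\begin{lemma}\label{lem:regular}
In expectation, $o(\lambda)$ old servers are irregular. A regular server holds exactly two jobs at $t_0$. Whenever a job leaves it during $I'$, a replacement arrives within time $\kappa^4$, before the other job leaves, and the size of the replacement is within $2\kappa^2$ of that of the departed job. The server receives no other jobs during $I'$.
\end{lemma}

\begin{proof}
In expectation $O(\kappa\lambda)$ extreme jobs are active during $I$, and by Markov's inequality $o(\lambda)$ servers accumulate deficiency above $\kappa^6/d$. This accounts for (R1). Condition (R2) fails for $O(\kappa^2\lambda)$ servers in expectation. If (R1) holds and (R3) fails, consider the later of the two jobs. It arrives during $[t_0-\mu,t_0+H]$, in a server holding at most $1/\kappa$ jobs that are not extreme. Its duration is independent of this choice, so it finishes within $\kappa^2$ of one of them with probability $O(\kappa)$. This proves the first statement.

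By (R2), (A) and (B), a regular server starts with exactly two jobs, of mismatch at most $\kappa^2$. Suppose inductively that it holds two jobs of mismatch at most $2\kappa^2$. By (C) it receives nothing until one of them leaves. By (R3) the other stays for at least $\kappa^2$ longer, so by (A) a new job arrives within $\kappa^4$. These two overlap for at least $\kappa^2/2$, so by (B) their mismatch is at most $2\kappa^2$. The departed job and the new job both lie within $2\kappa^2$ below the complement of the remaining job, and hence within $2\kappa^2$ of each other.
\end{proof}

So the jobs of a regular server form two \emph{tracks}, each consisting of an initial job and its successive replacements. The next lemma says that every possible timing of the tracks is common. For the rest of this section, time is measured from the midpoint of $I$.

\begin{lemma}\label{lem:pattern}
Fix $z\in\{0.2,0.5\}$, a number $h>0$, and intervals $P_1,P_2\subseteq[-\mu,\mu]$ with lengths in $(1,\mu)$. With probability $1-o(1)$, there are $\Omega(\lambda)$ regular servers that have a job $x^1$ on one track and a job $x^2$ on the other such that
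\[
\norm{x^1-z\one}_\infty\le0.02,\qquad \norm{x^2-(1-z)\one}_\infty\le0.02,
\]
and $a(x^i)$ and $f(x^i)$ are within $h/10$ of the two endpoints of $P_i$, for $i=1,2$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, there are $\Omega(\lambda)$ jobs active at $t_0$ with size within $0.01$ of $z\one$. A server holds $O(1)$ of them. By Lemma~\ref{lem:regular}, $\Omega(\lambda)$ servers therefore hold exactly two jobs at $t_0$, one of which has such a size. Call these servers candidates, and let that job start track~1. Condition on the run up to $t_0$, including the finishing times of the jobs that have arrived.

Give each track of each candidate its own independent list of uniform durations. A job that joins a candidate while exactly one track is vacant enters that track and takes the next duration on its list. All other jobs get fresh durations. This generates the correct distribution, because servers are chosen without knowledge of the duration.

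Let $e\in[t_0,t_0+\mu]$ be the finishing time of the initial job of track $i$. By the choice of $H$, the distance from $e$ to the left endpoint of $P_i$ is $nb$, where $n\le H$ is an integer and $b$ is in the middle third of $[1,\mu]$. Put $\zeta=h/(20(H+1))$. With probability bounded below by a positive constant, the first $n$ entries of the list are within $\zeta$ of $b$, and the next is within $\zeta$ of the length of $P_i$. The lists are independent, so with probability $1-o(1)$ this happens on both tracks of $\Omega(\lambda)$ candidates.

All but $o(\lambda)$ of these are regular. Along a track of a regular server, the gaps between jobs total $O(\kappa^4)$ and the size changes by $O(\kappa^2)$. These servers therefore have the required jobs.
\end{proof}

\subsection{Holes block smaller jobs}

In case (a), call every job \emph{hidden}. In cases (b) and (c), call a job hidden if it joins an active server without raising the finishing time of that server. Condition on what the algorithm knows at time $t$. The finishing times of the active hidden jobs of age at least $1$ are then independent, and each is uniform on an interval $[t,F]$ with $F\le t+\mu$. In case (a), $F$ is the arrival time plus $\mu$. In the other cases, $F$ is the finishing time that the server had when the job arrived.

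Fix $v\in(0,1)$. An old server is \emph{ready} if it holds a hidden job of size at least $v\one$ and age at least $1$. A \emph{$v$-inversion} is a pair $(x,S)$ where $x\le v\one$ is a job that joins an active server during $I'$, and $S$ is at that moment ready and higher than the server that $x$ joins.

\begin{lemma}\label{lem:inversions}
For fixed $v$, the number of $v$-inversions divided by $\lambda^2$ tends to $0$ in probability.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and $K\ge1$, and cut $I'$ into consecutive tiles of length $K/\lambda$. Consider a tile $J$ and the next tile $J'$. At the start of $J$, select the $\lceil\eta\lambda\rceil$ highest ready servers, or all of them if there are fewer. In each selected server, mark one job that makes it ready. Call $J$ \emph{bad} if one of the following happens:
\begin{enumerate}
\item[(i)] $\lceil\eta\lambda\rceil$ servers are selected, and no marked job leaves during $J$;
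\item[(ii)] a job of size at least $v\one$ leaves an irregular old server during $J$;
\item[(iii)] a job leaving during $J$ and a job arriving during $J\cup J'$ have sizes within $2\kappa^2$;
\item[(iv)] more than $\sqrt\lambda$ jobs arrive or reach age $1$ during $J\cup J'$.
\end{enumerate}
Each marked job leaves during $J$ independently with probability at least $K/(\lambda\mu)$. So (i) has probability at most $e^{-\eta K/\mu}$. A server holds at most $(H+2)/v$ jobs of size at least $v\one$ in the course of $I$, so (ii) affects $o(\lambda)$ of the $\Theta(\lambda/K)$ tiles in expectation. Event (iii) has probability $O(K^2\kappa^2)$, and (iv) has probability $o(1)$. The expected fraction of bad tiles is thus at most $e^{-\eta K/\mu}+o(1)$.

Suppose that $J$ is not bad, and let $x\le v\one$ arrive during $J'$. We claim that $x$ is in at most $2\eta\lambda$ inversions. If fewer than $\lceil\eta\lambda\rceil$ servers were selected, this holds because (iv) fails. Otherwise a marked job leaves a selected server $S^*$ during $J$, and $S^*$ is regular. By Lemma~\ref{lem:regular} and the failure of (iii), $S^*$ then stays active and receives nothing until the end of $J'$. It has room for $x$, so $x$ goes to $S^*$ or to a higher server. By monotonicity, a server that is now ready and higher than $S^*$ either was selected, or has received a job since the start of $J$, or has had a job reach age $1$ since then. There are at most $\lceil\eta\lambda\rceil+\sqrt\lambda$ such servers, which proves the claim.

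The number of arrivals in a tile has second moment at most $2K^2$. By Cauchy--Schwarz, the expected number of arrivals in the first tile or in a tile following a bad one is
\[
O\Bigl(\lambda\sqrt{e^{-\eta K/\mu}+o(1)}\Bigr).
\]
Since $K$ is arbitrary, $o(\lambda)$ jobs in expectation are in more than $2\eta\lambda$ inversions. With probability $1-o(1)$ there are $O(\lambda)$ old servers and $O(\lambda)$ arrivals during $I'$. The number of inversions is then $O(\eta\lambda^2)+o(\lambda^2)$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $h=\min\{\mu-1,1\}/10$ in cases (a) and (b), and $h=\min\{\mu-2,1\}/10$ in case (c). Apply Lemma~\ref{lem:pattern} twice, with the intervals in the table. With $z=0.2$ it gives a set $\cA$ of $\Omega(\lambda)$ servers, each with a small job and a large job. With $z=0.5$ it gives a set $\cB$ of $\Omega(\lambda)$ servers, each with two medium jobs.
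\[
\begin{array}{c|cc|cc}
 &\cA\text{: small job}&\cA\text{: large job}&\cB\text{: first job}&\cB\text{: second job}\\\hline
\text{(a)}&[-h,\,1]&[-1-h,\,h]&[-1-3h,\,0]&[-1-4h,\,h]\\
\text{(b)}&[-1-2h,\,3h]&[-1-h,\,2h]&[-1-3h,\,0]&[-1-4h,\,h]\\
\text{(c)}&[-1-2h,\,3h]&[-1-h,\,2h]&[-2-3h,\,0]&[-2-4h,\,h]
\end{array}
\]
The large jobs of $\cA$ and the first jobs of $\cB$ are hidden. In (b) and (c) this is because their lifetimes lie inside those of their partners.

Fix $A\in\cA$ and $B\in\cB$. After its first job arrives, $B$ receives nothing until that job is replaced, near time $0$, by a job $x_B\le0.65\cdot\one$. At that moment the large job of $A$ is present and has age greater than $1$. So if $A$ is then higher than $B$, the pair $(x_B,A)$ is a $0.65$-inversion.

In case (b), $A$ is indeed higher, since the two finishing times are close to $3h$ and $h$.

In cases (a) and (c), consider the earlier moment when $A$ receives its small job $x_A\le0.35\cdot\one$. The first job of $B$ is then present and has age greater than $1$. If $B$ is higher than $A$, then $(x_A,B)$ is a $0.35$-inversion. Otherwise $A$ is higher than $B$, and by monotonicity it is still higher when $x_B$ arrives.

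Thus every pair $(A,B)$ gives an inversion, and different pairs give different inversions. With probability $1-o(1)$ there are $\Omega(\lambda^2)$ pairs, which contradicts Lemma~\ref{lem:inversions}.
\end{proof}

\section{The Optimal Online Waste}\label{sec:online}

\subsection{A non-clairvoyant algorithm}

\GF reserves space in advance for rounded sizes. Most jobs are rounded on a fine grid, and the random surplus of each grid passes to a coarser one. At every level slightly too little space is reserved, so that almost all of it is used.

Let $C$ be a large constant, and let $k=2^L$ be the largest power of two with $\lambda k^{-(d+1)}\ge C\ln\lambda$. Put $\beta=2^{(d+1)/2}$. For each \emph{level} $\ell=0,\dots,L$, put
\[
\tau_\ell=2^\ell/k,\qquad \varepsilon_\ell=\beta^{-\ell}-\beta^{-\ell-1}.
\]
At level $\ell$, divide the unit cube into \emph{cells} of side $\tau_\ell$, and divide time into \emph{periods} of length $\tau_\ell$. These partitions are nested.

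\medskip\noindent\textbf{Slots.}
Each cell of level $\ell$ owns $m_\ell=\lfloor\varepsilon_\ell\lambda\bar\mu\tau_\ell^d\rfloor$ slots. A slot holds one job at a time, and its capacity is the upper corner $v$ of its cell. If no coordinate of $v$ equals $1$, then $\one-v$ is also an upper corner at that level. We pair slots of capacities $v$ and $\one-v$, and give each pair one \emph{reserved server}. This leaves over the slots of at most a fraction $d\tau_\ell$ of the cells, and at most one slot with $v=\one-v$. Each of these gets a reserved server of its own. A reserved server is rented only while it holds a job.

\medskip\noindent\textbf{Clocks.}
Each slot has a clock. If the clock of a level-$\ell$ slot ticks at time $t$, the slot makes an \emph{offer} that is valid during the next level-$\ell$ period, until a job claims it. The following tick is at $t+2\tau_\ell+D$. Here $D$ is the duration of the job that claimed the offer, or a fresh uniform sample from $[1,\mu]$ if no job did. A claiming job arrives by time $t+2\tau_\ell$, so it has left, and $D$ is known, by the following tick. The first ticks are drawn independently from the stationary delay distribution of a renewal process with these increments.

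\medskip\noindent\textbf{\GF.}
An arriving job claims a valid offer of a cell containing its size, at the lowest level at which there is one. It is placed in that slot provided that at least $\lambda\bar\mu/4$ big jobs are active. If it finds no offer, or if this test fails, it is packed by \FF on a separate set of servers.

\medskip
The test serves only to protect the worst case. A job that fails it still counts as having claimed the offer.

\begin{theorem}\label{thm:gridfit}
\GF is non-clairvoyant, and
\[
W(\GF)=\begin{cases}
O\bigl(\lambda^{d/(d+1)}\log^{1/(d+1)}\lambda\bigr)&\text{if }d\ge2,\\
O\bigl(\lambda^{1/2}\log^{3/2}\lambda\bigr)&\text{if }d=1.
\end{cases}
\]
On every input $\sigma$ with durations in $[1,\mu]$, and for all its random choices, its cost is at most $((3d+8)\mu+1)\OPT(\sigma)$.
\end{theorem}

\begin{proof}
A job claims an offer regardless of its duration. We may therefore give each slot an independent list of durations, and use one entry for each offer, claimed or not. Hence the clocks are independent stationary renewal processes, of rate $1/(\bar\mu+2\tau_\ell)$ at level $\ell$.

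Fix a cell $Q$ and a period $P\subseteq[0,T]$ of level $\ell$. The number of jobs that arrive during $P$ with size in $Q$ is Poisson with mean
\[
n_\ell=\lambda\tau_\ell^{d+1}=\beta^{2\ell}n_0,\qquad n_0\ge C\ln\lambda .
\]
Consider the offers made during $P$ by cells inside $Q$ of levels $j\le\ell$. A slot of level $j$ makes one exactly when its clock ticks in the translate $P-\tau_j$. This happens at most once, with probability at most $\tau_\ell/\bar\mu$. So the number of these offers is a sum of independent indicators, with mean at most
\[
\sum_{j\le\ell}\varepsilon_jn_\ell=(1-\beta^{-\ell-1})n_\ell .
\]
By Chernoff bounds for the two counts, the offers outnumber the arrivals with probability at most $2\exp(-\Omega(\beta^{-2\ell}n_\ell))\le\lambda^{-2}$, if $C$ is large.

If an offer of $Q$ itself stays unclaimed throughout $P$, then every one of these arrivals claims one of the other offers just counted. The offers then outnumber the arrivals. There are at most $\lambda\bar\mu$ slots, and each level has at most $k$ periods per unit of time. So in expectation $O(1)$ offers per unit of time go unclaimed.

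Let
\[
R=\lambda\beta^{-L}+\sum_{\ell=0}^L\bigl(\varepsilon_\ell\tau_\ell\lambda+\tau_\ell^{-d}\bigr).
\]
Offers are made at total rate
\[
\sum_\ell\frac{\tau_\ell^{-d}m_\ell}{\bar\mu+2\tau_\ell}
\ \ge\ \sum_\ell\bigl(\varepsilon_\ell\lambda(1-2\tau_\ell)-\tau_\ell^{-d}\bigr)\ \ge\ \lambda-2R .
\]
Hence jobs that find no offer arrive at long-run rate $O(R)$. After time $\mu$ the number of active big jobs is Poisson with mean $\lambda\bar\mu/2$, so the test fails with probability $e^{-\Omega(\lambda)}$. Each job given to \FF costs at most $\mu$. The number of reserved servers is at most
\[
\sum_\ell\Bigl(\tfrac12\varepsilon_\ell\lambda\bar\mu(1+d\tau_\ell)+1\Bigr)\le\frac{\lambda\bar\mu}{2}+O(R).
\]
Therefore $W(\GF)=O(R)$. Now $\beta^{-L}\le1/k$, $\varepsilon_\ell\tau_\ell\le(2/\beta)^\ell/k$, and $\sum_\ell\tau_\ell^{-d}\le2k^d=O(\lambda/k)$. So $R=O(\lambda/k)$ for $d\ge2$, and $R=O(L\lambda/k)$ for $d=1$. These are the stated bounds.

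Now take an arbitrary input, with $b$ big jobs. No two big jobs fit together, so $\OPT(\sigma)\ge b$. If a reserved server is active at time $t$, the test succeeded during $[t-\mu,t]$. At least $\lambda\bar\mu/4$ big jobs therefore arrived during $[t-2\mu,t]$. There are at most $\lambda\bar\mu$ reserved servers, so the number active at $t$ is at most four times the number of these arrivals. Integrating over $t$ bounds their cost by $8\mu b$. By \cite{LMNP}, \FF costs at most $3\mu d+1$ times the optimum of the jobs that it receives, and that optimum is at most $\OPT(\sigma)$.
\end{proof}

\subsection{A lower bound for clairvoyant algorithms}

\begin{theorem}\label{thm:onlineLB}
Every online algorithm, even a randomized clairvoyant one, has waste $\Omega(\lambda^{d/(d+1)})$.
\end{theorem}

\begin{proof}
Let $\delta=\lambda^{-1/(d+1)}$ and $X=\Ex\int\Phi$. Call a job \emph{central} if its size is in $[1/4,3/4]^d$. A \emph{hit} is the placement of a central job in a server that holds a central job at mismatch at most $\delta$ from it.

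Just before a hit, the server holds between one and three central jobs and has free space at least $1/4$ in every coordinate. By Lemma~\ref{lem:weight} its deficiency is at least $1/(8d)$. So the sizes that could produce a hit at time $t$ form a set of volume at most $24d\,\delta^d\Phi(t-)$. This set is determined by the past, and future arrivals are independent of the past. The expected number of hits is therefore at most $24d\lambda\delta^dX$.

Call a job \emph{core} if its size is in $[1/3,2/3]^d$, and \emph{thin} if some coordinate is below $\delta$. If a core job is ever together with a job at mismatch at most $\delta$, both are central, and the later placement was a hit. Each hit accounts for at most two core jobs in this way.

Consider any other core job, at a moment when its server holds no thin job. It is alone, or has at least two companions, or has one companion at mismatch above $\delta$. In each case Lemma~\ref{lem:weight} applies in some coordinate with $g=\delta$, so the deficiency is at least $2\delta/(3d)$. A server holds at most three core jobs at once. In expectation there are $3^{-d}\lambda T$ core jobs and at most $d\delta\lambda T$ thin jobs, and all durations lie in $[1,\mu]$. Hence
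\[
X\ \ge\ \frac{2\delta}{9d}\Bigl(3^{-d}\lambda T-48d\lambda\delta^dX-3\mu d\delta\lambda T\Bigr).
\]
Since $\lambda\delta^{d+1}=1$, this gives $X=\Omega(\delta\lambda T)$. The theorem follows from \eqref{eq:identity}.
\end{proof}

\section{The Offline Optimum}\label{sec:offline}

Two poorly matched jobs can share a server cheaply if they overlap only briefly. An offline schedule can use such an overlap to pass from one well-matched pair to another of different sizes. It admits the first job of the new pair knowing that a complementary job will arrive just after the old pair has gone. We show that this gives the optimal exponent. Throughout this section,
\[
\theta=\lambda^{-1/(d^2+3d+4)},\qquad \Lambda=\ln\lambda,\qquad\text{so that}\qquad
\lambda^\alpha=\lambda\theta^{d+3}=\theta^{-(d+1)^2}.
\]

\subsection{Upper bound via two matchings}

\begin{theorem}\label{thm:offlineUB}
$W(\OPT)=O(\lambda^\alpha\log\lambda)$ for $d\ge2$, and $W(\OPT)=O(\lambda^{\alpha}\log^{3/2}\lambda)$ for $d=1$.
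\end{theorem}

\begin{proof}
For $d=1$ we have $\alpha=1/2$, and Theorem~\ref{thm:gridfit} applies. Let $d\ge2$. Choose $s=\Theta(\theta^2)$ such that $Q=(1+\mu)/s$ is an integer, and cut time into \emph{windows} of length $s$. The \emph{class} of a job consists of its arrival window and its finishing window. Color each job red or blue by a fair coin.

\medskip\noindent\emph{First matching: forming pairs.}
Within each class, apply Proposition~\ref{prop:matching} in dimension $d$ to the red sizes $x$ and the complements $\one-y$ of the blue sizes. Matched jobs fit together. Each unmatched blue job gets its own server. There are $O(s^{-2})$ classes per unit of time, each of mean size $O(\lambda s^2)$. So the expected cost of these servers per unit of time is
\begin{equation}\label{eq:first}
O\bigl(\lambda(\lambda s^2)^{-1/d}\Lambda\bigr)=O(\lambda\theta^{d+3}\Lambda).
\end{equation}

Give each unmatched red job a fictitious blue partner, whose two times are drawn independently from the distribution of its class. Enlarge the partner of every red job $x$ to size $\one-x$. The matching looked only at sizes and classes. Hence the resulting \emph{pairs}, one for each red job, form a Poisson process. Given the class of a pair, $x$ is uniform, and $x$, the red times and the blue times are independent, the last two having the same distribution.

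\medskip\noindent\emph{Second matching: linking pairs.}
Fix a window contained in $[\mu+1,T-1]$. Represent each pair that finishes in it by the point
\[
(\text{red finishing time},\ \text{blue finishing time},\ \text{size of the job that leaves last}),
\]
and each pair that arrives in it by the point
\[
(\text{red arrival time},\ \text{blue arrival time},\ \one-\text{size of the job that arrives first}).
\]
Suppose that a point of the first kind is dominated by one of the second kind. Then the first departure precedes the first arrival, and the second departure precedes the second arrival. So only the last job to leave and the first job to arrive can overlap, no other job of the two pairs is present when they do, and they fit together. The second pair can therefore follow the first in one server.

We check that the two kinds of points have the same distribution. In both, the last component is uniform in $(0,1)^d$ and independent of the times, because $x$ and $\one-x$ are both uniform. For the times, let the \emph{lag} $q$ of a job be the difference of its two window indices. Let $p,p'\in[0,1]$ be its relative positions in these windows. Jobs of lag $q$ have constant intensity on the region
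\[
1\le s(q+p'-p)\le\mu .
\]
The map $(q,p,p')\mapsto(Q-q,p',p)$ turns a duration $D$ into $1+\mu-D$, so it preserves this intensity. Thus the finishing times of lag $q$ in our window have the same intensity as its arrival times of lag $Q-q$. For all but at most four of the lags that occur, the region is the whole square and the times are uniform. Put all these lags in one group. For each remaining lag $q$, form a group from the finishing pairs of lag $q$ and the arriving pairs of lag $Q-q$.

Each of these at most five groups consists of two Poisson samples. They are independent, since no pair arrives and finishes in the same window. They have the same mean size, which is $O(\lambda s)$, and the same product distribution. An increasing change of each time coordinate makes this distribution uniform on $[0,1]^{d+2}$. Link pairs by the matching of Proposition~\ref{prop:matching}. The expected number of unmatched points in the window is
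\begin{equation}\label{eq:second}
O\bigl((\lambda s)^{(d+1)/(d+2)}\Lambda\bigr)=O\bigl(\theta^{-(d+1)^2}\Lambda\bigr),
\end{equation}
because $\lambda s=\Theta(\theta^{-(d+1)(d+2)})$. In the other windows we make no links, which leaves $O(\lambda)$ further points unmatched in expectation.

\medskip\noindent\emph{Cost.}
Give one server to each maximal sequence $B_1,\dots,B_n$ of linked pairs. Let $\bar a(B)$ and $\bar f(B)$ be the averages of the two arrival times and of the two finishing times of $B$. The server costs at most
\[
s+\bar f(B_n)-\bar a(B_1)
=s+\sum_{i\le n}\bigl(\bar f(B_i)-\bar a(B_i)\bigr)+\sum_{i<n}\bigl(\bar a(B_{i+1})-\bar f(B_i)\bigr).
\]
Summed over all servers, the first term is at most $s$ times the number of unmatched points. The second has expectation $\lambda\bar\mu T/2$.

For the third, consider the links of one window, and measure time from its start. The sum of $\bar a$ over all arriving pairs and the sum of $\bar f$ over all finishing pairs have equal expectations. Omitting the unmatched points increases their difference by at most $s$ per point.

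So, beyond $\lambda\bar\mu T/2$, these servers cost in expectation at most $2s$ per unmatched point. There are $1/s$ windows per unit of time. The waste is therefore bounded by a constant times the sum of \eqref{eq:first} and \eqref{eq:second}, which is $O(\lambda^\alpha\Lambda)$.
\end{proof}

\subsection{Lower bound via counting chains}

A server that stays efficient for a long time must contain a long chain of pairs of the kind used above. We show that the input contains too few chains that are appreciably better than ours.

\begin{theorem}\label{thm:offlineLB}
For every $d\ge1$, $W(\OPT)=\Omega(\lambda^\alpha/\log^8\lambda)$.
\end{theorem}

\begin{proof}
Put
\[
s=\theta^2,\qquad \delta=\Lambda^{-3}\theta^{d+3},\qquad \kappa=\Lambda^{-2},\qquad m=2\lceil\Lambda\rceil .
\]
Substitution gives
\begin{equation}\label{eq:scales}
\lambda\delta^ds^2=\Lambda^{-3d},\qquad
\lambda^2\delta^{2d+2}s^{1-d}=\Lambda^{-6d-6},\qquad
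\delta\le\Lambda^{-3}s^2 .
\end{equation}

The following notions depend only on the input. A \emph{couple} is a set of two jobs with overlapping lifetimes and mismatch at most $3\delta$. Its \emph{head} is the distance between their arrival times, and its \emph{tail} is the distance between their finishing times. Both are at most $\mu$. Let $\{x,y\}$ be a couple with tail $u=f(y)-f(x)>0$. A couple $\{x',y'\}$ \emph{follows} it if
\[
a(x')\in[f(x),f(x)+\delta],\qquad a(y')\in[f(y),f(y)+\delta],
\]
and $x'$ and $y$ have mismatch at most $2\delta/u$. A \emph{chain} is a sequence $B_0,\dots,B_m$ of disjoint couples, each following the previous one, whose tails satisfy
\[
u_i\ge s^2/\mu\quad(0\le i\le m),\qquad u_{i-1}u_i\ge s^2/2\quad(1\le i\le m).
\]
Call a job \emph{exceptional} if one of the following holds:
\begin{enumerate}
\item[(E1)] it is $\kappa$-extreme;
\item[(E2)] it is in a couple whose head and tail have product at most $s^2$;
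\item[(E3)] within time $\delta$ after it leaves, a job arrives whose size is within $3\delta$ of its own;
\item[(E4)] it is in the first couple of a chain.
\end{enumerate}

\begin{claim}\label{claim:few}
The expected number of exceptional jobs is $O(\lambda T/\Lambda^2)$.
\end{claim}

\begin{proof}
A job satisfies (E1) with probability at most $2d\kappa$. The set $\{(p,q)\in[-\mu,\mu]^2:|pq|\le s^2\}$ has area $O(s^2\Lambda)$. So by \eqref{eq:scales}, (E2) has probability $O(\lambda\delta^ds^2\Lambda)=O(\Lambda^{-2})$. Likewise (E3) has probability $O(\lambda\delta^{d+1})=O(\Lambda^{-2})$.

For (E4) we count chains. The couples $B_0$ with tail in $du_0$ have total intensity $O(\lambda^2T)\,du_0$. Given $B_{i-1}$, each of the two arrival times in $B_i$ ranges over an interval of length $\delta$. The size of $x'$ ranges over volume at most $(2\delta/u_{i-1})^d$, and then the size of $y'$ ranges over volume at most $(3\delta)^d$. The finishing time of $x'$ ranges over length at most $\mu$, and then $u_i$ leaves two choices for that of $y'$. So the couples $B_i$ with tail in $du_i$ have intensity $O(\lambda^2\delta^{2d+2}u_{i-1}^{-d})\,du_i$. The expected number of chains is therefore at most
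\[
O(\lambda^2T)\,\bigl(C\lambda^2\delta^{2d+2}\bigr)^m\int\prod_{i=0}^{m-1}u_i^{-d}\;du_0\cdots du_m
\]
for a constant $C$, where the integral is over the allowed tails. Since $m$ is even, grouping consecutive tails gives $\prod_{i<m}u_i^{1-d}\le(s/\sqrt2)^{(1-d)m}$. Each remaining factor $1/u_i$ has integral $O(\Lambda)$ over $[s^2/\mu,\mu]$. By \eqref{eq:scales}, the expected number of chains is at most
\[
O(\lambda^2T)\,\bigl(C'\Lambda^{-6d-5}\bigr)^m\le O(\lambda^2T)\,e^{-m}=O(T)
\]
for another constant $C'$.
\end{proof}

Now fix any schedule. For a job $j$, let $I_j=[a(j),a(j)+3\mu m]$.

\begin{claim}\label{claim:local}
If the server of $j$ holds no exceptional job during $I_j$, then the integral of its deficiency over $I_j$ exceeds $\kappa^2\delta/d$.
\end{claim}

\begin{proof}
Suppose not. Then Lemma~\ref{lem:structure} applies on $I_j$. We construct a chain whose first couple contains $j$, so that $j$ is exceptional, a contradiction.

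By (A), $j$ has exactly one companion for all but $\delta$ of the interval $[a(j),a(j)+1]$. Durations are at least $1$, so every companion is present at one of the two ends of this interval. Of those present at the left end, only the last to leave can ever be the sole companion. Of those present at the right end, only the first to arrive can be. So some job overlaps $j$ for at least $(1-\delta)/2\ge1/3$. By (B), it forms a couple $B_0$ with $j$.

Suppose that $B_i=\{x,y\}$ is a couple in the server, with tail $u_i=f(y)-f(x)>0$. Since (E2) fails, $u_i>s^2/\mu$. By \eqref{eq:scales} it follows that $2\delta/u_i<\kappa$. By (C), $y$ is alone when $x$ leaves. By (A), a job $x'$ then joins it within time $\delta$.

If $x'$ and $y$ overlapped for at least $1/3$, their mismatch would be at most $3\delta$ by (B). Then $x'$ would be within $3\delta$ of $x$, and $x$ would satisfy (E3). So they overlap for less than $1/3$, and $x'$ outlives $y$ by more than $2/3$. Their overlap is at least $u_i-\delta\ge u_i/2$, so their mismatch is at most $2\delta/u_i<\kappa$. By (C), $x'$ is alone when $y$ leaves, and by (A) a job $y'$ joins it within time $\delta$.

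The jobs $x'$ and $y'$ overlap for at least $2/3-\delta\ge1/3$. Hence $B_{i+1}=\{x',y'\}$ is a couple that follows $B_i$. Its head is at most $u_i+\delta\le2u_i$. Since (E2) fails for it, $u_iu_{i+1}>s^2/2$ and $u_{i+1}>s^2/\mu$.

The couple $B_0$ finishes by $a(j)+2\mu$, and each step advances the last finishing time by at most $\mu+\delta\le2\mu$. So $m$ steps stay inside $I_j$, and they produce a chain.
\end{proof}

Apply Claim~\ref{claim:local} to the big jobs, of which there are $\lambda T/2$ in expectation. Big jobs in one server have disjoint lifetimes, each of length at least $1$. So in any server, each moment lies in $I_j$ for $O(m)$ big jobs $j$, and the lifetime of each exceptional job meets $I_j$ for $O(m)$ big jobs $j$. With Claim~\ref{claim:few}, this gives
\[
\Ex\int\Phi\ \ge\ \frac{\kappa^2\delta/d}{O(m)}\left(\frac{\lambda T}{2}-O\!\left(\frac{m\lambda T}{\Lambda^2}\right)\right)
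=\Omega\!\left(\frac{\lambda^\alpha T}{\Lambda^{8}}\right).
\]
The theorem follows from \eqref{eq:identity}.
\end{proof}

\begin{corollary}\label{cor:ratio}
Fix $d\ge1$ and $\mu>1$, and let $\lambda\to\infty$. Every algorithm covered by Theorem~\ref{thm:monotone} has $\bar\rho\ge1+\Omega(1)$, whereas $\bar\rho(\GF)\to1$. For $d\ge2$, the least average-case ratio of an online algorithm is $1+\widetilde\Theta(\lambda^{-1/(d+1)})$, in both the clairvoyant and the non-clairvoyant setting.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:weight} and Theorem~\ref{thm:offlineUB}, for large $T$ the quantity $\Ex\OPT(\sigma_T)/T$ lies between $\lambda\bar\mu/2$ and $\lambda\bar\mu/2+\widetilde O(\lambda^\alpha)$. We have $\alpha<1$. For $d\ge2$ we also have $\alpha<d/(d+1)$, because $d(d^2+3d+4)-(d+1)^3=d-1$. Now apply Theorems~\ref{thm:monotone}, \ref{thm:gridfit} and~\ref{thm:onlineLB}.
\end{proof}

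\section{Conclusion and open problems}\label{sec:conclusion}

For Poisson arrivals with uniform sizes and uniform durations, the waste in $d$-dimensional \RSiC has exponent $1$ for \Greedy and for non-clairvoyant monotone \AF algorithms. It has exponent $d/(d+1)$ for the best online algorithm, and $(d+1)^2/(d^2+3d+4)$ for the optimum. In this model, knowing finishing times does not change the best exponent. Knowing future arrivals does, as soon as $d\ge2$.

Several questions remain.
\begin{itemize}
\item The proof of Theorem~\ref{thm:monotone} gives no useful value of $c$. What are the limiting ratios of \Greedy, \MTF and \FF, and how do they depend on $d$?
\item Can a monotone \AF algorithm that knows the finishing time of every active job have waste $o(\lambda)$? Lemma~\ref{lem:inversions} needs departures that the algorithm cannot predict.
\item What are the exact logarithmic factors? For $d=1$ our bounds do not separate the best online algorithm from the optimum.
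\item How does the offline exponent change for other distributions of sizes and durations?
\end{itemize}

\end{document}
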